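# How Far Can a Complete Records Analysis Be Improved? Minimax Bounds for Partially Ordered Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical conditions of Daniel, Kenward, Cousens and De Stavola certify that a conditional causal effect can be estimated from complete records. With $d$ incomplete variables, however, such records can be exponentially rare. We determine, up to a polynomial, how much of this loss is unavoidable in a family of diagrams that meet their conditions. The outcome is binary and always observed. The $d$ variables have $K$ levels each and are partially ordered. They go missing conditionally independently, each with an unknown probability of at most $\varepsilon\le1/2$ that may depend on its own value and those of its predecessors. The target is the outcome probability in a stratum of probability at least $p$, where $p\le 1/2$.

Give each set of $k$ variables the weight $\{\varepsilon/(1-\varepsilon)\}^k$. In the worst case, a complete records analysis inflates the asymptotic variance by the total weight of all sets. We prove that, for $K\ge3$, no estimator has worst-case inflation below the total weight $\Gamma$ of the *chains*. We also construct an estimator, not claimed to be computationally efficient, with mean squared error at most $\mathrm{poly}(d,K,1/p)\,\Gamma^5/n$. Thus complete records are asymptotically minimax for a total order with $K\ge3$. When each variable's missingness depends only on its own value, polynomially many subjects suffice, even though the sample may contain no complete record.

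**Keywords:** missing not at random; causal diagram; complete records; minimax risk.

## 1 Introduction

Epidemiological studies often aim to estimate the effect of an exposure $A$ on an outcome $Y$ within strata of covariates $Z$, using incomplete data. Daniel et al.¹ gave graphical conditions under which subjects with any missing value can be discarded without bias. The conditions allow exposure and covariates to be missing not at random (MNAR), and require no model for the missingness probabilities.

Absence of bias does not guarantee useful precision. If each of $d$ items is independently missing with probability $\varepsilon$, only a fraction $(1-\varepsilon)^d$ of records are complete. We ask how much better any method could do, given the diagram and a bound on the missingness probabilities.

Later graphical work has greatly extended what is known about identification and validity.²⁻⁴ On precision, Bartlett et al.⁵ and Xie and Zhang⁶ improve on complete records by modelling missingness given fully observed variables. Li et al.⁷ treat items whose missingness depends on their own values. They assume a completeness condition that identifies the mechanism, and their estimating equations require complete records. Bolouri⁸ calculates the cost of pooling missingness indicators when data are monotone and missing at random.

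The closest results for large $d$ concern lossy population recovery,⁹⁻¹¹ where items are missing completely at random (MCAR) at a known rate. For rates up to $1/2$, the probability of a stratum can then be estimated with mean squared error at most $1/n$, whatever the dimension. Bhattacharyya et al.¹² allow self-censoring in high dimensions, for Gaussian data.

Here the joint distribution is nonparametric, and the mechanism is MNAR, unknown and possibly unidentified. We show that one polynomial, read from the diagram, bounds the best attainable error from both sides. We know of no earlier result of this kind.

We give a motivating example in §2 and state the bounds in §3. In §4 we apply them to several mechanisms, and in §5 we revisit the example. All proofs are in the Appendix.

## 2 Motivating example: an exposure history questionnaire

### 2.1 The setting

Consider a hypothetical skin cancer cohort, similar to the one discussed by Daniel et al.¹ Outcomes come from a registry. A questionnaire asks about 20 exposures in each of three periods of life, with answers 'never', 'sometimes' and 'often'. We want the incidence in the reference group, whose true answers are all 'never'.

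Whether a question is skipped might depend on its own answer, on earlier answers about the same exposure, or on all earlier answers. A diagram with a single indicator of completeness is the same in each case.

### 2.2 An informal argument

A record containing only 'never' and blanks may belong to the reference group, or may conceal an exposure. If the odds of concealment were known, we could use the disclosed exposures to subtract the concealed ones. When the odds are unknown, a change in the reference group's incidence can be offset by a change among subjects who conceal their exposures.

Concealment can be coordinated across several questions when each answer affects the reporting of the later ones. This suggests that chains of questions determine the difficulty of the problem.

## 3 Bounds on the precision of any analysis

### 3.1 Preliminary definitions

Let $X=(X_1,\dots,X_d)$ list the exposure and covariates. We call these *items*. Each takes $K\ge2$ values, one of which is labelled $0$. The binary outcome $Y$ is always observed. We see $X_j^*=X_j$ if $R_j=1$, and $X_j^*=\star$ if $R_j=0$. Let $R=\prod_jR_j$.

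Let $\prec$ be a strict partial order on $\{1,\dots,d\}$, numbered so that $i\prec j$ implies $i<j$. Write $D_j=\{i:i\prec j\}$.

**Definition 1** (ordered missingness diagram). An unmeasured variable $U$ is a parent of every item, and every item is a parent of $Y$. The parents of $R_j$ are $X_j$ and the items in $D_j$. The parents of $R$ are the $R_j$. There are no other arrows.

Every path to $Y$ from $A$ or $R$ ends with an arrow out of an item. Hence both conditions of Daniel et al.¹ hold, and

$$
\theta:=\mathrm{pr}\{Y=1\mid \mathrm{do}(A=0),Z=0\}=\mathrm{pr}(Y=1\mid X=0)=\mathrm{pr}(Y=1\mid X=0,R=1).
$$

Any other stratum can be made the target by relabelling.

**Definition 2** (model). Fix $\varepsilon,p\in(0,1/2]$ and put $\kappa=\varepsilon/(1-\varepsilon)$. A member $P$ of the model $\mathcal P$ consists of a law of $(X,Y)$ with $\mathrm{pr}(X=0)\ge p$, together with arbitrary functions $o_j(x_j,x_{D_j})\in[0,\kappa]$. Given $(X,Y)$, the $R_j$ are independent, and the odds that item $j$ is missing are $o_j(X_j,X_{D_j})$.

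**Definition 3** (minimax risk). For $n$ independent records $(X^*,Y)$,

$$
\rho_n=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}E_P(\hat\theta-\theta)^2 .
$$

**Definition 4** (chain polynomial). A *chain* is a set of items, possibly empty, any two of which are comparable under $\prec$. Let $H$ be the largest size of a chain, and put

$$
\Gamma(s)=\sum_{\text{chains }C}s^{|C|},\qquad \Gamma=\Gamma(\kappa).
$$

### 3.2 The main result

The complete records estimator averages $Y$ over records with $X^*=0$. As $n\to\infty$, its worst-case mean squared error is

$$
\{1+o(1)\}\frac{(1-\varepsilon)^{-d}}{4np},
\qquad\text{where}\qquad
(1-\varepsilon)^{-d}=\sum_{S\subseteq\{1,\dots,d\}}\kappa^{|S|}.
\tag{1}
$$

With no missing data, this would be $\{1+o(1)\}/(4np)$. The inflation factor is therefore a sum over all sets of items. The part contributed by the chains cannot be avoided, and it determines the minimax risk up to a polynomial.

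**Theorem 1.** For every partial order, the following hold.

(a) If $K\ge3$, then for every $n$ and every $0<\delta\le\frac12(\varepsilon/2)^H$,

$$
\rho_n\ \ge\ \left\{\frac{4np}{(1-4\delta^2)\Gamma}+\frac{\pi^2}{\delta^2}\right\}^{-1}.
\tag{2}
$$

In particular, $\liminf_{n\to\infty}n\rho_n\ge\Gamma/(4p)$.

(b) There is an absolute constant $c$ such that, for every $K\ge2$ and every $n$,

$$
\rho_n\ \le\ \frac{c\,d^3K\log(2d)}{np^4}\,\min\{\Gamma^5,\ \Gamma(1)^2\}.
\tag{3}
$$

This gives an exact graphical criterion for polynomial sample size.

**Corollary 2.** Fix $\varepsilon$, $p$ and $K\ge3$, and choose a partial order for each $d$. For $0<\tau<1$, let $N_d(\tau)$ be the least $n$ with $\rho_n\le\tau^2$. Then $N_d(\tau)$ is bounded by a polynomial in $d$ and $1/\tau$ if and only if the number of chains is bounded by a polynomial in $d$.

## 4 Examples: applying the bounds to various mechanisms

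### 4.1 Missingness driven only by the item itself

If no two items are comparable, then $\Gamma=1+d\kappa$. By (3), root mean squared error $\tau$ is attainable with $\mathrm{poly}(d,K,1/p)/\tau^2$ subjects.

No method restricted to complete records can do this for fixed $\varepsilon$. Under MCAR at rate $\varepsilon$, the sample contains no complete record with probability at least $1-n(1-\varepsilon)^d$. The improvement is therefore exponential in $d$.

For $K\ge3$, Theorem 1(a) also shows that inflation linear in $d$ is unavoidable. The dimension-free bound for MCAR data⁹˒¹¹ does not extend even to this simplest MNAR mechanism.

### 4.2 Missingness driven by the item and all earlier items

In a total order every set is a chain, so $\Gamma=(1-\varepsilon)^{-d}$. For $K\ge3$, (1) and (2) give

$$
\lim_{n\to\infty}n\rho_n=\frac{(1-\varepsilon)^{-d}}{4p}.
$$

The complete records estimator is then asymptotically minimax, including the constant. Consequently, the conditions of Daniel et al. alone cannot guarantee any first-order improvement in worst-case risk.

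A long chain also prevents estimation to a fixed accuracy, even with binary items.

**Proposition 3.** For every partial order and every $K\ge2$, we have $\rho_n\ge\kappa^2/486$ whenever $n\le(1-\varepsilon)^{-H}$.

### 4.3 Missingness driven by earlier waves

Suppose that $m$ quantities are recorded in each of $T$ waves, so that $d=mT$. Fix $\varepsilon$, $p$ and $K\ge3$.

If every item precedes all items in later waves, then $\Gamma=(1+m\kappa)^T$. By Corollary 2, polynomial sample size is possible exactly when $T$ is bounded.

If an item precedes only later measurements of the same quantity, then $\Gamma=1+m\{(1+\kappa)^T-1\}$. Polynomial sample size is now possible exactly when $T=O(\log d)$.

### 4.4 Items with unrestricted values

Some dependence on $K$ is necessary in (3).

**Proposition 4.** If each item may take countably infinitely many values, then $n\rho_n\to(1-\varepsilon)^{-d}/(4p)$ for every partial order, including that of §4.1.

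## 5 Application: the exposure history questionnaire

Take $d=60$, $K=3$ and $\varepsilon=0.2$. The worst-case inflation for complete records is $1.25^{60}\approx6.5\times10^5$ under each of the following diagrams.

| Skipping a question may depend on its own answer and on | Unavoidable inflation $\Gamma$ |
|---|---:|
| nothing else | 16 |
| earlier answers about the same exposure | 20.06 |
| all answers about earlier periods | 216 |
| all earlier answers | $6.5\times10^5$ |

In the last row, using the incomplete records cannot reduce the asymptotic worst-case error. The other entries are lower bounds. The upper bound (3) describes growth with $d$, and is too crude to show that these particular values are attainable.

## 6 Discussion

Diagrams that agree on the validity of a complete records analysis can differ exponentially in the sample size they require. Within the family studied here, the chains account for the difference. This information is lost when the item indicators are pooled into one.

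The cost comes from ignorance of the mechanism. If the odds were known, the bounded weight in (7) below would estimate $\mathrm{pr}(X=0)$ and $\mathrm{pr}(X=0,Y=1)$ without bias, and with variance at most $1/n$, for every order.

Our results concern worst-case error in one stratum, and the upper bound is useful only if that stratum is not very rare. Gains at particular distributions, or under further modelling assumptions,⁵˒⁶ are compatible with the lower bounds. We do not claim that the exponents in (3) are optimal or that the estimator can be computed in polynomial time. We have not obtained a characterisation for binary items, for $\varepsilon>1/2$, or for dependence that is not a partial order.

# Appendix

## A.1 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $Pf=E_Pf$, and let $\mathbb P_n$ be the empirical distribution. Estimators may be assumed to take values in $[0,1]$. We use two published results.

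**The van Trees inequality.**¹³ Let $P_t$, $-1\le t\le1$, be laws with a common finite support. Suppose that their probabilities are continuously differentiable in $t$ and their Fisher information is at most $I$. Under the prior density $\cos^2(\pi t/2)$, every estimator of $t$ from $n$ independent observations has Bayes mean squared error at least $(nI+\pi^2)^{-1}$.

**A maximal inequality** (Theorem 2.14.1 of reference 14). Let $\mathcal F$ be a class of functions on a finite set, with $|f|\le F$ for all $f\in\mathcal F$. Suppose that, for every law $Q$ and every $0<r\le1$, the class can be covered by $N(r)$ balls of radius $r\|F\|_{L^2(Q)}$ in $L^2(Q)$. Then, for an absolute constant $c_0$,

$$
E\sup_{f\in\mathcal F}|\mathbb P_nf-Pf|^2
\le \frac{c_0\,PF^2}{n}\left\{\int_0^1\sqrt{1+\log N(r)}\,dr\right\}^2 .
$$

We also verify (1). The number $N$ of records with $X^*=0$ is binomial, with success probability $q\ge p(1-\varepsilon)^d$. Their outcomes are independent Bernoulli$(\theta)$ variables. Taking the estimate to be $1/2$ when $N=0$, its mean squared error is at most

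$$
\frac14E\frac1{\max(N,1)}
\le\frac14E\left\{\frac1{N+1}+\frac3{(N+1)(N+2)}\right\}
\le\frac1{4nq}+\frac3{4(nq)^2}.
$$

The leading term is attained when $\theta=1/2$, $\mathrm{pr}(X=0)=p$ and all odds equal $\kappa$.

The constructions below use some zero probabilities. For finite $K$, requiring strict positivity would not change $\rho_n$, since positive models are dense in $\mathcal P$ and the risk of each estimator is continuous.

## A.2 Proof of the lower bound

In this section, code the outcome as $\tilde Y=2Y-1$. For $M\subseteq[d]$, let $(M,y)$ denote the record in which the items of $M$ are missing, every other item shows $0$, and $\tilde Y=y$. Put

$$
\mu(M)=\varepsilon^{|M|}(1-\varepsilon)^{d-|M|},\qquad
g(M)=\sum_{\text{chains }T}\kappa^{|T|}\prod_{j\in T}\left(1-\frac{\mathbf 1\{j\in M\}}{\varepsilon}\right).
$$

Under $\mu$, the bracketed factors are independent, with mean zero and variance $1/\kappa$. The summands are therefore orthogonal, and

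$$
\sum_M\mu(M)g(M)^2=\Gamma .
\tag{4}
$$

Every subset of a chain is a chain, so expanding the products gives

$$
g(M)=\sum_{\text{chains }C\subseteq M}(-1)^{|C|}\varepsilon^{-|C|}\Gamma_C,
\qquad
\Gamma_C=\sum_{\text{chains }T\supseteq C}\kappa^{|T|}.
\tag{5}
$$

**Lemma 5.** Let $K\ge3$ and $0<\delta\le\frac12(\varepsilon/2)^H$. There are models $P_t\in\mathcal P$, $-1\le t\le1$, with $\theta=1/2+\delta t$, such that

$$
P_t(M,y)=P_0(M,y)+t\,\delta p\,y\,\mu(M)\frac{g(M)}{\Gamma},
\qquad
P_t(M,y)\ge p\mu(M)\frac{1+2\delta ty}{2},
\tag{6}
$$

and the probability of every other record does not depend on $t$.

*Proof.* We use the item values $0,+1,-1$.

*The mechanism.* If $x_j=0$, set $o_j=\kappa$. If $x_j=\pm1$, set $o_j=\kappa(1+x_ju)/2$. Here $u$ is the value of the highest-numbered nonzero item in $D_j$, or $u=t$ if there is none. This satisfies Definition 2.

*A subpopulation for each chain.* Let $C=\{j_1\prec\dots\prec j_k\}$ be nonempty. Items outside $C$ equal $0$. Starting from $\sigma_0=t$, draw the signs $X_{j_r}=\sigma_r$ successively, with

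$$
\mathrm{pr}(\sigma_r\mid\sigma_{r-1})=\frac{1+\kappa(1+\sigma_r\sigma_{r-1})/2}{2+\kappa}.
$$

Set $\tilde Y=(-1)^k\sigma_k$.

The numerator is one plus the odds that item $j_r$ is missing. With $\omega=\kappa/(2+\kappa)$, it follows that

$$
\mathrm{pr}(\sigma_r,R_{j_r}=1\mid\sigma_{r-1})=\frac{1-\omega}{2},
\qquad
\mathrm{pr}(\sigma_r,R_{j_r}=0\mid\sigma_{r-1})=\omega\,\frac{1+\sigma_r\sigma_{r-1}}2 .
$$

Thus the items of $C$ are missing independently with probability $\omega$, and each observed item shows a fresh fair sign. A missing item copies its predecessor, except that a missing first item has mean $t$.

If any item of $C$ is observed, then $\sigma_k$ equals the last observed sign, so the probability of the record does not involve $t$. If all are missing, then $\sigma_k$ has mean $t$. Within this subpopulation, the record $(M,y)$ therefore has probability

$$
\mathbf 1\{C\subseteq M\}\,(\omega/\varepsilon)^{|C|}\mu(M)\,\frac{1+(-1)^{|C|}ty}{2}.
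$$

*The population.* Give mass $p$ to $X=0$, with $E(\tilde Y\mid X=0)=2\delta t$. Give the subpopulation for $C$ the mass

$$
m_C=\frac{2\delta p\,\Gamma_C}{\Gamma\,\omega^{|C|}}.
$$

Since $1+1/\omega=2/\varepsilon$,

$$
\sum_{C\ne\emptyset}m_C
\le\frac{2\delta p}{\Gamma}\sum_{\text{chains }T}\kappa^{|T|}(1+1/\omega)^{|T|}
\le2\delta p(2/\varepsilon)^H\le p\le1-p .
$$

Assign the remaining mass to a copy of the subpopulation for $\{1\}$ in which $\tilde Y$ is replaced by an independent fair sign. Its observed law does not involve $t$. All subpopulations share the same mechanism, so the mixture belongs to $\mathcal P$.

The coefficient of $t$ in $P_t(M,y)$ is

$$
\frac{y\mu(M)}2\left\{2\delta p+\sum_{\text{chains }\emptyset\ne C\subseteq M}(-1)^{|C|}m_C(\omega/\varepsilon)^{|C|}\right\}.
$$

By (5), this equals $\delta p\,y\mu(M)g(M)/\Gamma$. The inequality in (6) follows by retaining only the contribution of $X=0$. □

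*Proof of Theorem 1(a).* By (4) and (6), the Fisher information for $t$ in one record is at most

$$
\sum_M\sum_{y=\pm1}\frac{2\delta^2p\,\mu(M)g(M)^2}{\Gamma^2(1+2\delta ty)}
=\frac{4\delta^2p}{\Gamma(1-4\delta^2t^2)}
\le\frac{4\delta^2p}{\Gamma(1-4\delta^2)} .
$$

Since $\theta=1/2+\delta t$, the van Trees inequality gives (2). For the asymptotic statement, let $n\to\infty$ and then $\delta\to0$. □

## A.3 Proof of the upper bound

We use three lemmas. The first constructs a weight that isolates the target stratum under either of two mechanisms. The second shows that two models which nearly agree on such weights nearly agree on $\theta$. The third bounds the sampling error.

For $P\in\mathcal P$, let $\alpha_j(v)=o_j(v,0)$ be the odds when all predecessors of $j$ are zero. Define two functions of $X_j^*$:

| | $X_j^*=\star$ | $X_j^*=0$ | $X_j^*=v\ne0$ |
|---|---:|---:|---:|
| $w_j$ | $1$ | $1$ | $-\alpha_j(v)$ |
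| $h_j$ | $1$ | $-\alpha_j(0)$ | $-\alpha_j(v)$ |

For constant odds, $\prod_jw_j$ is the weight of Dvir et al.⁹ The function $h_j$ is the usual inverse probability residual, used for self-censoring by Li et al.⁷ Adding terms of mean zero to a weight follows Robins et al.,¹⁵ and minimum distance estimation with one test for each pair of models follows Yatracos.¹⁶ The new step is the recursion (8).

Whenever $x_{D_j}=0$,

$$
E_P(h_j\mid X=x)=0,\qquad E_P(w_j\mid X=x)=\mathbf 1\{x_j=0\}.
$$

Call $B\subseteq[d]$ *ancestral* if $D_j\subseteq B$ for every $j\in B$. Each $[k]$ is ancestral, and so is each $D_j$, by transitivity. Write $w_B=\prod_{j\in B}w_j$, and similarly for other factors. For ancestral $B$,

$$
E_P(w_B\mid X=x)=\mathbf 1\{x_B=0\}.
\tag{7}
$$

Indeed, the expectation factorises, and the first nonzero item of $B$, if there is one, contributes a zero factor.

Now take a second array $\alpha'$, with corresponding functions $w'_j$, and positive numbers $\lambda_j$. Let $B_{<j}$ and $B_{>j}$ be the elements of $B$ numbered below and above $j$. Define $\Phi_\emptyset=1$ and, for ancestral $B$,

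$$
\Phi_B=w_B-\sum_{j\in B}\Phi_{D_j}\,(\lambda w')_{B_{<j}\setminus D_j}\,h_j\,w_{B_{>j}} .
\tag{8}
$$

The four factors in each summand involve disjoint sets of items.

**Lemma 6.** Let $\alpha,\alpha'$ come from $P,P'\in\mathcal P$, and take $\lambda_j=\{1+\alpha_j(0)\}/\{1+\alpha_j'(0)\}$. For every ancestral $B$,

$$
E_P(\Phi_B\mid X=x)=\mathbf 1\{x_B=0\},\qquad
E_{P'}(\Phi_B\mid X=x)=\lambda_B\mathbf 1\{x_B=0\}.
$$

*Proof.* Use induction on $|B|$. Under $P$, the conditional mean of the $j$th summand in (8) contains the factor

$$
\mathbf 1\{x_{D_j}=0\}\,E_P(h_j\mid X=x)=0.
$$

The first identity follows from (7).

For the second, let a bar denote $E_{P'}(\,\cdot\mid X=x)$, and put

$$
a_j=w_j-h_j=\{1+\alpha_j(0)\}\mathbf 1\{X_j^*=0\}.
$$

For ancestral $S$, we have $\bar a_S=\lambda_S\mathbf 1\{x_S=0\}$. We claim that

$$
\bar\Phi_{D_j}\,(\lambda\bar w')_{B_{<j}\setminus D_j}
=\lambda_{B_{<j}}\mathbf 1\{x_{B_{<j}}=0\}
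=\bar a_{B_{<j}} .
$$

If $x_{D_j}\ne0$, the left side vanishes by induction. If $x_{D_j}=0$ but $x_{B_{<j}}\ne0$, the first nonzero item $i$ of the ancestral set $B_{<j}$ lies outside $D_j$ and has $\bar w_i'=0$. If $x_{B_{<j}}=0$, then $\bar\Phi_{D_j}=\lambda_{D_j}$ and each $\bar w'_i$ in the product equals $1$. This proves the claim.

Since $\bar h_j=\bar w_j-\bar a_j$, the sum now telescopes:

$$
\bar\Phi_B=\bar w_B-\sum_{j\in B}\bar a_{B_{<j}}(\bar w_j-\bar a_j)\bar w_{B_{>j}}=\bar a_B. \qquad\square
$$

Call a triple $(\alpha,\alpha',\lambda)$ *admissible* if

$$
\alpha,\alpha'\in[0,\kappa]^{dK},\qquad \lambda\in[1/2,2]^d,\qquad \prod_j\max(1,\lambda_j)\le2/p .
$$

Here $\lambda$ is a free parameter. Let $\mathcal F$ consist of the functions

$$
\Phi_{[1]},\ \dots,\ \Phi_{[d]},\quad Y\Phi_{[d]},\quad (1-Y)\Phi_{[d]}
$$

for all admissible triples. Put $\|P-P'\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-P'f|$.

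**Lemma 7.** If $P,P'\in\mathcal P$ have targets $\theta,\theta'$, then

$$
|\theta-\theta'|\le(4d/p)\,\|P-P'\|_{\mathcal F}.
$$

*Proof.* Put $\eta=\|P-P'\|_{\mathcal F}$. The result is immediate if $\eta>p/(4d)$, so assume otherwise. Choose $(\alpha,\alpha',\lambda)$ as in Lemma 6. Since $\kappa\le1$, each $\lambda_j$ lies in $[1/2,2]$. We show by induction that

$$
\prod_{i\le k}\max(1,\lambda_i)\le2/p\qquad(0\le k\le d).
\tag{9}
$$

The case $k=0$ is trivial. Suppose that (9) holds for $k-1$. The functions $\Phi_{[1]},\dots,\Phi_{[k]}$ involve only $\lambda_1,\dots,\lambda_{k-1}$. Replacing the other $\lambda_i$ by $1$ shows that these functions belong to $\mathcal F$.

Let $s_i=P(X_{[i]}=0)$ and $s_i'=P'(X_{[i]}=0)$. Both sequences start at $s_0=s_0'=1$, are nonincreasing, and are at least $p$. Lemma 6 gives

$$
\lambda_{[i]}s_i'=s_i(1+e_i),\qquad |e_i|\le\eta/p\le1/(4d)\qquad(0\le i\le k).
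$$

Dividing consecutive equations,

$$
\lambda_i=\frac{s_i}{s_{i-1}}\,\frac{s'_{i-1}}{s'_i}\,\frac{1+e_i}{1+e_{i-1}}
\le\frac{s'_{i-1}}{s'_i}\,\frac{4d+1}{4d-1}.
$$

The last expression is at least $1$. Hence

$$
\prod_{i\le k}\max(1,\lambda_i)\le\frac1{s_k'}\left(\frac{4d+1}{4d-1}\right)^d\le\frac{e^{2/3}}p<\frac2p .
$$

This proves (9), so the triple is admissible.

Finally, consider

$$
(Y-\theta)\Phi_{[d]}=(1-\theta)Y\Phi_{[d]}-\theta(1-Y)\Phi_{[d]}.
$$

Its expectations under $P$ and $P'$ differ by at most $\eta$. Because $Y$ and $X^*$ are independent given $X$, Lemma 6 shows that they equal $0$ and $(\theta'-\theta)\lambda_{[d]}s_d'$, respectively. Also $\lambda_{[d]}s_d'\ge s_d-\eta\ge3p/4$. Thus $|\theta'-\theta|\le4\eta/(3p)$. □

**Lemma 8.** There is an absolute constant $c_1$ such that, for every $P\in\mathcal P$,

$$
E_P\|\mathbb P_n-P\|_{\mathcal F}^2\le\frac{c_1dK\log(2d)}{np^2}\min\{\Gamma^5,\Gamma(1)^2\}.
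$$

*Proof.* A nonempty chain consists of its last element $j$ and a chain in $D_j$. Expanding (8) therefore gives exactly one term for each chain $C\subseteq B$, of the form

$$
(-1)^{|C|}\,h_C\,(\lambda w')_S\,w_{B\setminus(C\cup S)},
\tag{10}
$$

where $S\subseteq B\setminus C$ depends only on $B$ and $C$.

Let $b_j=1$ if item $j$ is missing, and $b_j=\kappa$ otherwise. Then $|h_j|\le b_j$, $|w_j|\le1$, $|w_j'|\le1$ and $\lambda_S\le2/p$. Thus $\mathcal F$ has the envelope

$$
F=\frac2p\sum_{\text{chains }C}b_C .
$$

Given $X$, the $b_j$ are independent, and

$$
E(b_j\mid X)\le\varepsilon+(1-\varepsilon)\kappa=2\varepsilon,\qquad
E(b_j^2\mid X)\le\varepsilon+(1-\varepsilon)\kappa^2=\kappa .
$$

A pair of chains $(C,C')$ is determined by the three chains $C\cap C'$, $C\setminus C'$ and $C'\setminus C$. Consequently,

$$
E\Big(\sum_Cb_C\Big)^2
\le\sum_{C,C'}\kappa^{|C\cap C'|}(2\varepsilon)^{|C\setminus C'|+|C'\setminus C|}
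\le\Gamma\cdot\Gamma(2\varepsilon)^2 .
$$

Splitting each chain into two parts in all possible ways shows that $\Gamma(2\varepsilon)\le\Gamma(\varepsilon)^2\le\Gamma^2$. Also $\sum_Cb_C\le\Gamma(1)$. Hence

$$
PF^2\le4p^{-2}\min\{\Gamma^5,\Gamma(1)^2\}.
$$

To bound the covering numbers, use the $(2K+1)d$ coordinates $\alpha_j(v)/\kappa$, $\alpha_j'(v)/\kappa$ and $\log\lambda_j$, all of which lie in $[-1,1]$. Suppose that two admissible triples differ by at most $u$ in each coordinate. Then $w_j$ and $w'_j$ change by at most $u$, and $h_j$ by at most $ub_j$. By the mean value theorem, $\lambda_S$ changes by at most $2du/p$. It follows from (10) that each of the $d+2$ functions defining $\mathcal F$ changes pointwise by at most $2duF$.

Divide the parameter cube into cells of side at most $r/(2d)$, and choose an admissible point in each cell that contains one. This gives

$$
N(r)\le(d+2)(5d/r)^{(2K+1)d}.
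$$

The squared entropy integral is therefore $O\{dK\log(2d)\}$. The maximal inequality completes the proof. □

*Proof of Theorem 1(b).* Choose $\hat P\in\mathcal P$ to minimise $\|\hat P-\mathbb P_n\|_{\mathcal F}$. A minimiser exists because $\mathcal P$ is compact and the criterion is continuous. Let $\hat\theta$ be its target value. Since $\|\hat P-P\|_{\mathcal F}\le2\|\mathbb P_n-P\|_{\mathcal F}$, Lemma 7 gives

$$
|\hat\theta-\theta|\le(8d/p)\|\mathbb P_n-P\|_{\mathcal F}.
$$

Square this and apply Lemma 8. □

## A.4 Proofs of the remaining results

*Proof of Proposition 3.* Take a longest chain $j_1\prec\dots\prec j_H$. Put $\zeta=(1-\varepsilon)^H$ and $q_r=\varepsilon(1-\varepsilon)^{H-r}$, so that $\sum_rq_r=1-\zeta$. We construct a model with binary items for each $\beta\in\{0,\kappa\}$.

Items outside the chain have odds $\kappa$. An item in the chain has odds $0$ if an earlier item in the chain equals $1$. Otherwise its odds are $\kappa$ when it equals $0$, and $\beta$ when it equals $1$. Assign unnormalised masses as follows:

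- mass $1$ to $X=0$, $Y=0$;
- mass $2-\beta$ to $X=0$, $Y=1$;
- for each $r$, mass $(1+\beta)q_r$ to $Y=1$ with $j_r$ the only nonzero item.

The total mass is $W_\beta=4-\zeta(1+\beta)$. After normalisation, $\mathrm{pr}(X=0)\ge1/2\ge p$ and $\theta_\beta=(2-\beta)/(3-\beta)$. Thus $\theta_0-\theta_\kappa\ge\kappa/9$.

The unnormalised mass of a record showing a nonzero item does not depend on $\beta$. Neither does that of a record with $Y=0$. Now consider a record with $Y=1$, missing set $M$, and no nonzero item shown. If $j_r$ is the last chain item in $M$, its mass is

$$
(2-\beta)\mu(M)+\beta q_r\frac{\mu(M)}{q_r}=2\mu(M).
$$

If $M$ contains no chain item, its mass is $(2-\beta)\mu(M)$.

One unnormalised observed measure therefore dominates the other, with excess mass $\kappa\zeta$. The normalised laws are within total variation distance $\kappa\zeta/W_0\le\zeta/3$. For $n\le1/\zeta$, the two sample laws consequently share mass at least $2/3$.

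For any estimate, the two squared errors sum to at least $(\theta_0-\theta_\kappa)^2/2$. Integrating over the shared mass shows that the average of the two risks is at least $(\theta_0-\theta_\kappa)^2/6\ge\kappa^2/486$. □

*Proof of Corollary 2.* The number of chains is $\Gamma(1)$, so sufficiency follows from (3).

Conversely, suppose that $N_d(\tau)$ is polynomially bounded. Proposition 3 gives $(1-\varepsilon)^{-H}<N_d(\kappa/23)$, so $H=O(\log 2d)$. Hence $\delta=\frac12(\varepsilon/2)^H$ has polynomially bounded reciprocal, and $n=N_d(\delta/4)$ is polynomially bounded in $d$. By (2),

$$
\frac{16-\pi^2}{\delta^2}\le\frac{4np}{(1-4\delta^2)\Gamma}.
$$

Since $\delta\le1/8$, this implies $\Gamma\le n$. Therefore $\Gamma(1)\le\kappa^{-H}\Gamma$ is polynomially bounded. □

*Proof of Proposition 4.* The upper bound (1) does not depend on $K$. For the lower bound, we reproduce (6) for a total order, using a random mechanism in which $o_j$ depends only on $x_j$.

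Take $\delta\le\frac12(\varepsilon/2)^d$. Let $\Gamma$, $g$ and the masses $m_S$ be those of §A.2 for a total order, so that $S$ ranges over all nonempty subsets of $[d]$. Fix an integer $L$ and draw $t$ from the van Trees prior. Independently for each $S$ and each $\ell\in[L]$, draw a sign vector $u(S,\ell)\in\{-1,1\}^S$ with probabilities

$$
2^{-|S|}\Big(1+t\prod_{j\in S}u_j\Big).
$$

Every proper subvector is uniform, and the product of all the signs has mean $t$.

Given these draws, define a model as follows. Item $j$ has odds $\kappa\{1+\sigma u_j(S,\ell)\}/2$ at the value $(S,\ell,\sigma)$, where $j\in S$ and $\sigma=\pm1$. It has odds $\kappa$ at every other value.

The stratum $X=0$ is as in Lemma 5. In subpopulation $S$, of mass $m_S$, draw $\ell$ uniformly. Items outside $S$ are zero. For $j\in S$, set $X_j=(S,\ell,\sigma_j)$, drawing the signs independently with probabilities

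$$
\frac{1+\kappa\{1+\sigma_ju_j(S,\ell)\}/2}{2+\kappa}.
$$

Set $\tilde Y=(-1)^{|S|}\prod_{j\in S}\sigma_j$. In the remaining population, $X_1$ takes one further nonzero value, the other items are zero, and $\tilde Y$ is a fair sign. Each realisation is a permitted model with $\theta=1/2+\delta t$.

As in Lemma 5, the items of $S$ are missing independently with probability $\omega$. Observed signs are fair, and a missing sign equals $u_j(S,\ell)$. After averaging over $u$, a record from this subpopulation depends on $t$ only when all of $S$ is missing. In that case $\tilde Y$ has mean $(-1)^{|S|}t$. The averaged law of one record therefore satisfies (6), and the probabilities of all other records are free of $t$.

Given $t$, the sample can be coupled with $n$ independent draws from this averaged law, so that they agree unless two subjects share a value of $\ell$. That event has probability at most $n^2/L$. Squared error is at most $1$, so the Bayes risk is at least the right side of (2), with $\Gamma=(1-\varepsilon)^{-d}$, minus $n^2/L$. Let $L\to\infty$, then $n\to\infty$, and finally $\delta\to0$. □
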